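# The Inference Budget of Variational Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Control as inference gives each agent in a general-sum stochastic game an evidence lower bound (ELBO) to maximize. We determine exactly when these coupled inference problems can be solved in every game. Each agent may use any mixture of optimistic, pessimistic and unbiased opponent models, and may have its own discount factor. These choices alone define a number in $(0,1]$, the agent's *load*. If the loads sum to at most one, every game has exactly one equilibrium, and a decentralized iteration approximates it in polynomially many rounds. If they sum to more than one, uniqueness fails and approximation is PPAD-hard.

An ELBO maximizer has load $1/2$ over a finite horizon and $(1+\gamma)/2$ under discounting. Variational inference is therefore tractable in all two-agent finite-horizon games. It becomes hard with a third agent, or with stationary policies and any discount factor $\gamma>0$. Combined with a known axiomatization, the theorem classifies the complexity of every anonymous solution concept that respects stochastic dominance and permits unrelated games to be played separately.

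## CCS Concepts

• **Theory of computation** → **Exact and approximate computation of equilibria**.

## Keywords

Variational Inference, Stochastic Games, Opponent Modeling, Decentralized Learning, PPAD

## 1 Introduction

For a single agent, treating control as inference is computationally harmless, because soft value iteration maximizes the ELBO [11]. Zhao and Zhang [19] carry this approach to general-sum stochastic games. There each agent has its own ELBO, with an entropy term for its policy and a KL term for its opponent model. Their goal is a decentralized method for arbitrary rewards, but their convergence analysis concerns Markov potential games. A basic question remains. When agents with unrelated rewards perform inference about one another, is the outcome well defined, and can they find it?

The hardness of Nash equilibrium does not settle this. The opponent model that maximizes the ELBO is tilted toward outcomes the agent likes, so the resulting equilibrium differs from Nash equilibrium even for large rewards. The tilt has a useful consequence. However large the rewards, an agent's log-probabilities respond to those of its opponents with bounded slope.

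We show that one such slope $\kappa_i$ per agent decides the question. Inference is tractable in all games precisely when
$$\sum_{i=1}^N\frac{\kappa_i}{1+\kappa_i}\le 1,$$
unless PPAD has polynomial-time algorithms. We call this inequality the inference budget. The paper makes four contributions.

- Within the budget, including its boundary, we prove uniqueness and global last-iterate convergence of a decentralized algorithm, with no structural assumption on rewards or transitions.
- For every population that exceeds the budget, by however little, we prove non-uniqueness and PPAD-hardness.
- We locate the ELBO of [19] on the boundary for two agents and a finite horizon. We also give the exact KL weight that restores tractability in the other cases.
- We obtain a complexity dichotomy for all solution concepts satisfying the axioms of Sandomirskiy, Sung, Tamuz and Wincelberg [16].

## 2 Related works

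Tian et al. [17] derive the ELBO-optimal policy and opponent model for cooperative games. Grau-Moya et al. [8] analyze soft Q-learning in two-player team and zero-sum games. Zhao and Zhang [19] formulate the general-sum problem studied here.

The closest computational results concern risk aversion. Mazumdar, Panaganti and Shi [12] discovered that payoff-independent conditions can make risk-averse quantal response equilibria tractable, for both an aggregate and an action-dependent notion of risk. Zhang and Mazumdar [18] treat the aggregate notion in discounted games. These conditions are sufficient ones. Ours is necessary and sufficient, and it covers optimism, pessimism and their mixtures. Our family contains action-dependent entropic risk with logit response, but not the aggregate notion.

In one-shot games with identical agent types, the equilibria below are the logit statistic response equilibria of [16]. They are built on the monotone additive statistics of [15] and generalize logit equilibria [13]. When the game is one-shot and each agent has a single optimistic model, uniqueness follows from nonlinear Perron–Frobenius theory [1, 6, 7]. Our positive result adapts the projective-metric idea of that theory to mixed signs and discounting.

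Stationary Nash equilibria are PPAD-hard [4, 10], and Hansen and Nie [9] prove this from Pure-Circuit, as we do in one of our reductions. Those proofs use best responses, which amplify small differences without limit. Our main technical task is to obtain hardness when the available amplification is barely above one.

## 3 Preliminaries

### 3.1 Stochastic game

A game has a fixed number $N\ge2$ of agents and a finite state set $\mathcal S$. Each agent has a state-dependent set of at most $A$ actions. Rewards satisfy $|r^i(s,\boldsymbol a)|\le R$, and the transition kernel is $P(s'|s,\boldsymbol a)$. Games are given as explicit tables. Agents act independently, using stationary policies $\pi_i(\cdot|s)$ unless a finite horizon is specified.

### 3.2 Control as inference

In [19], agent $i$ holds an opponent model $\rho(a^{-i}|s)$ and a conditional policy $\pi_i(a^i|s,a^{-i})$. It executes the $a^i$-marginal of their product $q$. Let $Q^i$ be the reward plus the expected continuation value, and let $\mathcal H$ denote entropy. The ELBO at one state is
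$$\mathbb E_q\big[Q^i+\mathcal H(\pi_i(\cdot|s,a^{-i}))\big]-\mathrm{KL}(\rho\,\|\,\pi_{-i})=\mathbb E_q[Q^i+\log\pi_{-i}]+\mathcal H(q).$$
Its maximizer is $q\propto\pi_{-i}e^{Q^i}$. Put $U^i(s,a^i)=\log\mathbb E_{\pi_{-i}}e^{Q^i}$. Then the maximum is $\log\sum_{a^i}e^{U^i}$, and the executed policy is $\mathrm{softmax}(U^i)$. We let $\rho$ range over all distributions. In [19] it is a product over opponents, which is the same thing when $N=2$.

More generally, for a function $X$ on a finite set and a distribution $p$ of full support, let
$$K_\tau(X;p)=\frac1\tau\log\mathbb E_p\,e^{\tau X},\qquad K_0=\mathbb E_pX,\qquad K_{+\infty}=\max X,\qquad K_{-\infty}=\min X .$$
For $\tau>0$ this is the maximum of $\mathbb E_\rho X-\tau^{-1}\mathrm{KL}(\rho\|p)$ over models $\rho$. For $\tau<0$ it is the minimum. The ELBO corresponds to $\tau=1$.

### 3.3 Results used

**(F1)** [3] Let $F$ be a nonexpansive self-map of a convex set of diameter $d$ in a normed space, and let $\alpha\in(0,1)$. The iterates $x^{k+1}=(1-\alpha)x^k+\alpha F(x^k)$ satisfy $\|x^k-F(x^k)\|\le d/\sqrt{k\alpha(1-\alpha)}$.

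**(F2)** [2] For some $c>0$, finding a $k^{-c}$-approximate Nash equilibrium of a $k\times k$ bimatrix game with payoffs in $\{0,1\}$ is PPAD-hard.

**(F3)** [5] Pure-Circuit is PPAD-hard. Each node is the output of exactly one gate, and cycles are allowed. One must assign values in $\{0,1,\bot\}$ to the nodes so that:

- NOT negates a Boolean input;
- OR outputs $1$ if some input is $1$, and $0$ if both are $0$;
- PURIFY has two outputs, at least one Boolean, and both equal the input when it is Boolean.

## 4 The Inference Budget: Theory

**Definition 4.1.** The *type* of agent $i$ consists of a discount factor $\gamma_i\in[0,1)$ and a probability measure $\mu_i$ on $[-\infty,\infty]$ with $\mu_i(\mathbb R)>0$. Write $\Phi_i=\int K_\tau\,d\mu_i(\tau)$. For an array $U=(U^i(s,a^i))$ define
$$V^i(s)=\log\sum_{a^i}e^{U^i(s,a^i)},\qquad \pi_i=e^{U^i-V^i},\qquad Q^i=r^i+\gamma_iPV^i,$$
$$F^i(U)(s,a^i)=\Phi_i\big(Q^i(s,a^i,\cdot\,);\ \pi_{-i}(\cdot|s)\big).$$
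We call $U$ an *equilibrium* if $F(U)=U$, and an *$\epsilon$-equilibrium* if $\|F(U)-U\|_\infty\le\epsilon$.

The condition $\mu_i(\mathbb R)>0$ only excludes agents that ignore their opponents' policies. Each $\Phi_i$ is monotone in $X$ and commutes with adding constants. Hence the $\epsilon$-equilibria are exactly the equilibria of games whose rewards have been changed by at most $\epsilon$. The map $F$ preserves the box $\|U\|_\infty\le(R+\log A)/(1-\max_i\gamma_i)$, so an equilibrium exists by Brouwer's theorem.

**Definition 4.2.** Let
$$\theta_i^+=\int_{(0,\infty)}\frac{d\mu_i}{\tau},\qquad\theta_i^-=\int_{(-\infty,0)}\frac{d\mu_i}{|\tau|},$$
and set both to $\infty$ if $\mu_i(\{0\})>0$. Put $\theta_i=\theta_i^++\theta_i^-$ and $\bar\theta_i=\max(\theta_i^+,\theta_i^-)$. The *sensitivity* and the *load* of agent $i$ are
$$\kappa_i=\theta_i+\frac{2\gamma_i}{1-\gamma_i}\,\bar\theta_i,\qquad \ell_i=\frac{\kappa_i}{1+\kappa_i},$$
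with $\ell_i=1$ when $\theta_i=\infty$. Let $\Lambda=\sum_i\ell_i$, and let $\Lambda_0=\sum_i\theta_i/(1+\theta_i)$ be its value when all $\gamma_i$ are zero.

For finite $\kappa_i$ we have $\kappa_i(1-\ell_i)=\ell_i$, and so
$$\kappa_i\sum_{j\ne i}\ell_j=\ell_i+\kappa_i(\Lambda-1).\tag{1}$$

---
**Algorithm 1** Decentralized variational iteration

**Require:** step size $\alpha\in(0,1)$ and an initial array $U$.

In every round, all agents $i$ simultaneously:

1. announce $\pi_i=\mathrm{softmax}(U^i)$;
2. update $U^i\leftarrow(1-\alpha)U^i+\alpha F^i(U)$.

---

Agent $i$ needs its own reward, the kernel and the others' current policies. It does not need their rewards or types. The update $\pi_i\propto\pi_i^{1-\alpha}e^{\alpha F^i}$ has the form of the natural policy gradient step in [19], applied to executed policies.

**Theorem 4.3.** *Fix the types of the agents.*

*(i) If $\Lambda\le1$, every game has exactly one equilibrium, and Algorithm 1 converges to it from every start. From $U=0$ it reaches an $\epsilon$-equilibrium in $O((R+\log A)^2/\epsilon^2)$ rounds. If $\Lambda<1$, it converges geometrically. The constants and the rate depend only on the types and $\alpha$.*

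*(ii) If $\Lambda>1$, some game has several equilibria. Finding an $\epsilon$-equilibrium is PPAD-hard, even when $R$ and $1/\epsilon$ are polynomially bounded.*

The update in (i) is nonexpansive, so evaluation errors at most add up. It therefore runs in time polynomial in the game size, $R$ and $1/\epsilon$ whenever $F$ can be evaluated in such time. Rational, finitely supported types are an example. Part (ii) needs no computability assumption.

The following lemma explains the definition of the load. Write $\mathrm{sp}(W)=\max W-\min W$.

**Lemma 4.4.** *Let $\theta_i<\infty$, $p'\propto pe^W$ and $\delta(X)=\Phi_i(X;p')-\Phi_i(X;p)$. For all $X,X'$,*
$$|\delta(X)|\le\bar\theta_i\,\mathrm{sp}(W),\qquad|\delta(X)-\delta(X')|\le\theta_i\,\mathrm{sp}(W).$$
*Both inequalities are strict unless $W$ is constant.*

*Proof.* The terms $K_{\pm\infty}$ do not depend on $p$. For finite $\tau\neq0$, put $\rho_\tau\propto pe^{\tau X}$. Then
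$$K_\tau(X;p')-K_\tau(X;p)=\tau^{-1}\big(\log\mathbb E_{\rho_\tau}e^W-\log\mathbb E_pe^W\big).$$
Integrating gives $\delta(X)=\theta_i^+(W^+-W^0)-\theta_i^-(W^--W^0)$. Here $W^0=\log\mathbb E_pe^W$ does not depend on $X$, and $W^\pm$ are averages of the numbers $\log\mathbb E_{\rho_\tau}e^W$. All three lie in $[\min W,\max W]$, and in its interior if $W$ is not constant. The second bound follows. For the first, note that
$$\delta(X)\le\theta_i^+(\max W-W^0)+\theta_i^-(W^0-\min W)\le\bar\theta_i\,\mathrm{sp}(W),$$
and argue symmetrically for $-\delta(X)$. □

*Proof of Theorem 4.3(i).* All loads are positive, so each is below one and each $\theta_i$ is finite. Put $h_i=\bar\theta_i(1-\ell_i)/(1-\gamma_i)$ and
$$\|w\|=\max_{i,s}\ \max\Big\{\frac{\|w^i(s,\cdot)\|_\infty}{h_i},\ \frac{\mathrm{sp}(w^i(s,\cdot))}{\ell_i}\Big\}.$$
This norm is equivalent to the sup norm, with constants depending only on the types.

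Let $w=U'-U$ have norm $d>0$, and fix $i$ and $s$. Replacing $Q^i$ by $Q'^i$ changes each entry of $F^i$ by at most $\gamma_ih_id$. Next, $\pi'_{-i}\propto\pi_{-i}e^W$ with $W=\sum_{j\ne i}w^j(s,a^j)$, and $\mathrm{sp}(W)\le(\Lambda-\ell_i)d$. By Lemma 4.4, the vector $v=F^i(U')(s,\cdot)-F^i(U)(s,\cdot)$ satisfies
$$\|v\|_\infty<\big(\gamma_ih_i+\bar\theta_i(\Lambda-\ell_i)\big)d\le h_id,$$
$$\mathrm{sp}(v)<\big(2\gamma_ih_i+\theta_i(\Lambda-\ell_i)\big)d\le\kappa_i(1-\ell_i)d=\ell_id .$$
So $F$ strictly decreases distances, and its fixed point $U^*$ is unique. If $\Lambda<1$, the same bounds give a contraction factor below one. The bound on rounds follows from (F1) on the invariant box.

The damped map $F_\alpha=(1-\alpha)\mathrm{Id}+\alpha F$ also strictly decreases distances, so the iterates are bounded. Let $e=\limsup\|U^k-U^*\|$. Choose a subsequence along which $\|U^{k+1}-U^*\|\to e$ and $U^k\to\bar U$. Then $\|F_\alpha(\bar U)-U^*\|=e\ge\|\bar U-U^*\|$. This forces $\bar U=U^*$ and $e=0$. □

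The converse uses two constructions. The first amplifies small differences along chains of actions inside one state. Negative feedback keeps the chains from absorbing all the probability.

**Proposition 4.5.** *If $\Lambda_0>1$, the conclusions of Theorem 4.3(ii) hold for games with a single state.*

Appendix A.1 gives the proof. The second construction passes differences between states through the value functions. It works even when every stage game is easy.

**Proposition 4.6.** *Suppose that $\Lambda>1$, every $\theta_i$ is finite, and some $\gamma_i$ is positive. Then the conclusions of Theorem 4.3(ii) hold with $A$, $R$ and $\epsilon$ constants depending only on the types.*

Appendix A.2 gives the proof.

*Proof of Theorem 4.3(ii).* If $\Lambda_0>1$, apply Proposition 4.5. Otherwise all $\theta_i$ are finite, and $\Lambda>\Lambda_0$ forces some $\gamma_i>0$. Apply Proposition 4.6. □

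For an undiscounted finite horizon $T$, define $F$ at each time step using $Q^i_t=r^i_t+PV^i_{t+1}$ and $V^i_{T+1}=0$.

**Theorem 4.7.** *If $\Lambda_0\le1$, every finite-horizon game has exactly one equilibrium, and Algorithm 1 converges to it from every start. Run backward one time step at a time, it finds an $\epsilon$-equilibrium in $\mathrm{poly}(T,R,\log A,1/\epsilon)$ rounds. If $\Lambda_0>1$, uniqueness fails and the problem is PPAD-hard already for one step.*

*Proof.* Once $V_{t+1}$ is fixed, time $t$ is a game with zero discount factors and rewards bounded by $(T+1)(R+\log A)$. Backward induction and Theorem 4.3 give every claim except convergence of the simultaneous updates. For that, suppose the later time steps converge. The update at time $t$ is then a fixed, strictly distance-decreasing map plus an error tending to zero. Its iterates are bounded, so the limsup argument above applies unchanged. □

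## 5 The Inference Budget: Realization

Table 1 lists the loads of several inference rules. Any population drawn from its rows can be classified by adding the entries.

**Table 1: The load of one agent.**

| Rule | $\mu$ | Finite horizon | Discount $\gamma$ |
|---|---|---|---|
| ELBO | $\delta_1$ | $\frac12$ | $\frac{1+\gamma}2$ |
| Optimist or pessimist, KL weight $\lambda$ | $\delta_{\pm1/\lambda}$ | $\frac\lambda{1+\lambda}$ | $\frac{\lambda(1+\gamma)}{1-\gamma+\lambda(1+\gamma)}$ |
| Equal mixture of the two | $\frac12(\delta_{1/\lambda}+\delta_{-1/\lambda})$ | $\frac\lambda{1+\lambda}$ | $\frac{\lambda}{1-\gamma+\lambda}$ |
| Logit response to expected reward | $\delta_0$ | $1$ | $1$ |

### 5.1 Inference with the ELBO

**Corollary 5.1.** *Two ELBO maximizers have a unique equilibrium in every finite-horizon general-sum game, and Algorithm 1 converges to it. With three or more, the problem is PPAD-hard in one-shot games. With two and any $\gamma\in(0,1)$, the stationary problem is PPAD-hard at constant accuracy.*

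This follows from the first row of the table, Theorem 4.7 and Proposition 4.6. The second row shows how to repair the hard cases. A population of $N$ agents with KL weight $\lambda$ is within the budget exactly when
$$(N-1)\,\lambda\le\frac{1-\gamma}{1+\gamma}.$$

Staying within the budget does not force policies to be close to uniform. Optimistic agents coordinate on a common global optimum, whatever local optima exist. This is consistent with the differential-game experiment in [19].

**Proposition 5.2.** *Consider a one-shot game in which every $\mu_i$ is carried by $(0,\infty]$ and $\Lambda_0\le1$. Suppose a joint action $\boldsymbol a_*$ beats every other by at least $\Delta>\log A$ for every agent. Then the equilibrium plays $\boldsymbol a_*$ with probability at least $(1-Ae^{-\Delta})^{1/\min_i\ell_i}$.*

*Proof.* Let $x_i=-\log\pi_i(a^i_*)$, and let $i$ maximize $x_i/\ell_i$. By (1), $\theta_i\sum_{j\ne i}x_j\le x_i$. Hence $U^i(a_*^i)\ge r^i(\boldsymbol a_*)-x_i$, while every other action has $U^i\le r^i(\boldsymbol a_*)-\Delta$. So $e^{x_i}-1\le Ae^{x_i-\Delta}$, that is, $e^{-x_i}\ge1-Ae^{-\Delta}$. Finally, $\sum_jx_j\le x_i/\ell_i$. □

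### 5.2 Inference for axiomatic solution concepts

A solution concept assigns a nonempty set of mixed profiles to each $N$-agent normal-form game. Consider the following axioms from [16].

- *Distribution-monotonicity:* an action whose payoff lottery is strictly stochastically dominated is not played more often than the dominating action.
- *Bracketing:* the product of solutions of two games solves the game in which both are played and the payoffs are added.
- *Anonymity:* renaming the agents renames the solutions.

By [16, Theorem 2] and [15], any concept satisfying these axioms has a statistic $\Phi=\int K_\tau\,d\mu$, with $\mu$ a probability measure on $[-\infty,\infty]$, for which one of two things holds. Either all solutions consist of exact best responses to $\Phi$, or all solutions satisfy $\pi_i\propto e^{\beta\Phi}$ for one fixed $\beta\ge0$.

Call a profile an *$\epsilon$-solution* if it solves a game whose payoffs differ by at most $\epsilon$.

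**Theorem 5.3.** *Let a solution concept satisfy the three axioms. Suppose it has the logit form, and either $\beta=0$ or*
$$(N-1)\,\beta\int\frac{d\mu(\tau)}{|\tau|}\le1 .$$
*Then it is single-valued, and Algorithm 1 finds an $\epsilon$-solution in $\mathrm{poly}(R,\log A,1/\epsilon)$ rounds. In every other case, finding an $\epsilon$-solution for inverse-polynomial $\epsilon$ is PPAD-hard.*

*Proof.* Take the logit case first. If $\beta=0$ or $\mu(\mathbb R)=0$, responses do not depend on the opponents and the claim is trivial. Otherwise $\beta K_\tau(X)=K_{\tau/\beta}(\beta X)$, so rescaling the rewards gives types with $\theta_i=\beta\int d\mu/|\tau|$. The displayed inequality is $\Lambda_0\le1$. Apply Theorem 4.3(i) or Proposition 4.5, whose reductions decode from the policies alone.

Now take exact best responses. If $\mu(\mathbb R)=0$, give agent 1 the payoff rows $(3,1)$ and $(0,2)$, reward agent 2 for mismatching, and give the others one action. Agent 1 always has a unique best response, so any solution is pure. No pure solution exists, a contradiction.

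Hence $c_1=\int_{\mathbb R}e^{-|\tau|}d\mu>0$. On a lottery paying $1$ with probability $p$ and $0$ otherwise,
$$\partial_pK_\tau=\frac{e^\tau-1}{\tau\,(1+p(e^\tau-1))}\ge e^{-|\tau|}.\tag{2}$$
So an $\epsilon$-solution of a game with payoffs in $\{0,1\}$ is a $2\epsilon/c_1$-approximate Nash equilibrium, and (F2) applies. □

## 6 Conclusion

Uniqueness and tractability of multi-agent variational inference are governed by one additive budget, and a simple decentralized iteration succeeds throughout it. The results concern equilibria of the agents' inference objectives and give no bound on the Nash gap of the original game. The algorithm assumes access to the kernel and the opponents' policies. Its sample complexity when these must be estimated remains open.

## References

[1] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. AMS*, 1957.

[2] X. Chen, S.-H. Teng, P. Valiant. The approximation complexity of win-lose games. *SODA*, 2007.

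[3] R. Cominetti, J. Soto, J. Vaisman. On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.*, 2014.

[4] C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. arXiv:2204.03991.

[5] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022.

[6] S. Friedland, S. Gaubert, L. Han. Perron–Frobenius theorem for nonnegative multilinear forms and extensions. arXiv:0905.1626.

[7] A. Gautier, F. Tudisco, M. Hein. The Perron–Frobenius theorem for multi-homogeneous mappings. arXiv:1801.05034.

[8] J. Grau-Moya, F. Leibfried, H. Bou-Ammar. Balancing two-player stochastic games with soft Q-learning. *IJCAI*, 2018.

[9] K. A. Hansen, X. Nie. On the complexity of stationary Nash equilibria in discounted perfect information stochastic games. arXiv:2510.11550.

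[10] Y. Jin, V. Muthukumar, A. Sidford. The complexity of infinite-horizon general-sum stochastic games. arXiv:2204.04186.

[11] S. Levine. Reinforcement learning and control as probabilistic inference: Tutorial and review. arXiv:1805.00909.

[12] E. Mazumdar, K. Panaganti, L. Shi. Tractable equilibrium computation in Markov games through risk aversion. arXiv:2406.14156.

[13] R. McKelvey, T. Palfrey. Quantal response equilibria for normal form games. *Games Econ. Behav.*, 1995.

[14] A. McLennan, R. Tourky. Imitation games and computation. *Games Econ. Behav.*, 2010.

[15] X. Mu, L. Pomatto, P. Strack, O. Tamuz. Monotone additive statistics. *Econometrica*, 2024.

[16] F. Sandomirskiy, P. H. Sung, O. Tamuz, B. Wincelberg. Monotonicity and bracketing in games. arXiv:2502.11243.

[17] Z. Tian, Y. Wen, Z. Gong, F. Punakkath, S. Zou, J. Wang. A regularized opponent model with maximum entropy objective. *IJCAI*, 2019.

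[18] Y. Zhang, E. Mazumdar. Provably convergent actor-critic for MARL through risk-aversion. arXiv:2602.12386.

[19] Z. Zhao, H. Zhang. Variational stochastic games. arXiv, March 2025.

## A Proof

### A.1 Proof of Proposition 4.5

With one state, the continuation value adds the same constant to all of an agent's payoffs, and we omit it. Let $\psi_i(p,q)$ be the value of $\Phi_i$ on the lottery paying $M_i$ with probability $p$, $-M_i$ with probability $q$, and $0$ otherwise. It is nondecreasing in $p$ and nonincreasing in $q$.

Since $\Lambda_0>1$, we can fix rationals $\eta\in(0,1)$ and $\vartheta_i>0$ such that
$$(1+\eta)\vartheta_i<\theta_i,\qquad g:=\sum_i\hat\ell_i>1,\qquad\text{where }\hat\ell_i=\frac{\vartheta_i}{1+\vartheta_i}.$$

**Non-uniqueness.** Give each agent the actions $+$ and $-$. Action $\sigma$ pays $M$ if all opponents play $\sigma$, $-M$ if all play $-\sigma$, and $0$ otherwise. In log-odds $z$, the response map is
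$$\Psi_i(z)=\psi_i(p_+,p_-)-\psi_i(p_-,p_+),\qquad p_\pm=\prod_{j\ne i}\pi_j(\pm).$$
It is continuous, monotone and bounded, and it fixes $0$. Fatou's lemma and the identity (1) for the numbers $\vartheta_i$ give
$$\liminf_{M\to\infty}\Psi_i(\hat\ell)\ge\theta_i\sum_{j\ne i}\hat\ell_j>\hat\ell_i.$$
For large $M$, the iterates from $\hat\ell$ therefore increase to a second fixed point.

**The source problem.** For a suitable inverse-polynomial $\delta<1/4$, the following task is PPAD-hard. Given $C\in\{1,2,3\}^{n\times n}$, find a probability vector $x$ such that
$$x_v>0\ \Longrightarrow\ (Cx)_v\le\min_u(Cx)_u+\delta.\tag{3}$$
This is the standard symmetrization of (F2). Shift the two payoff matrices to $P_1,P_2$ with entries in $\{1,2\}$, and subtract $\left(\begin{smallmatrix}0&P_1\\P_2^\top&0\end{smallmatrix}\right)$ from the all-$3$ matrix. If one half of $x$ had mass below $1/4$, then (3) would force the other half to vanish. So both halves have mass at least $1/4$, and normalizing them gives a $4\delta$-approximate Nash equilibrium. We may assume that $n$ is large.

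**Simulating lotteries.** We describe each base action $e$ of agent $i$ by a bonus $b(e)$ and two weights $w_e^\pm(e^{-i})\in[0,\frac12]$. The weights are multiples of $1/J$ and depend on the opponents' base actions.

An actual action is a pair $(e,\omega)$ with a tag $\omega\in\{1,\dots,J\}$. Let $\omega'$ be the tag of agent $i+1$, indexed cyclically. Agent $i$ receives $b(e)$, plus $M_i$ if $\omega'\le Jw_e^+$, minus $M_i$ if $\omega'>J(1-w_e^-)$.

An agent's tag does not affect its own reward. So in an $\epsilon$-equilibrium, tags are uniform given base actions, up to a factor $e^{2\epsilon}$. Write $\pi_i$ for the law of the base action. For a constant $c_i$,
$$\big|\log\pi_i(e)-b(e)-\psi_i(p_e^+,p_e^-)-c_i\big|\le\epsilon,\tag{4}$$
where $p_e^\pm$ is within a factor $e^{2\epsilon}$ of $\mathbb E_{\pi_{-i}}w_e^\pm$. Unspecified weights and bonuses are zero.

**Case 1: some agent, say agent 2, has an atom at $0$.** We use a variant of an imitation game [14]. Agents 1 and 2 have base actions $1,\dots,n$, and the others have one base action. For agent 1 take $w_v^+=C_{v,e^2}/6$ and $M_1=1$. For agent 2 take $w_v^-=\frac12\mathbf 1[e^1=v]$. Let $\epsilon$ be a small constant times $\delta/n$.

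By (2), $\psi_1(\cdot,0)$ has slope at least $c=\int_{\mathbb R}e^{-|\tau|}d\mu_1>0$. It takes values in $[0,1]$, so $\pi_1\ge1/(3n)$. Suppose $(C\pi_2)_v\ge(C\pi_2)_u+\delta/2$. Then (4) gives $\log(\pi_1(v)/\pi_1(u))\ge c\delta/13$, and hence $\pi_1(v)-\pi_1(u)\ge c\delta/(39n)$. Applying (4) to agent 2,
$$\pi_2(v)\le\exp\Big(1-\mu_2(\{0\})\,M_2\,\frac{c\delta}{80n}\Big)\le\frac\delta{40n}$$
for a polynomially large $M_2$. Delete the entries of $\pi_2$ below $\delta/(20n)$ and renormalize. This changes each $(C\pi_2)_v$ by at most $\delta/10$, so the result solves (3).

**Case 2: no agent has an atom at $0$.** We first show that rare events bring out almost all of an agent's sensitivity.

**Lemma A.1.** *There are constants $c,\Gamma\ge1$ and $\vartheta_i^\pm\ge0$, with $\vartheta_i^++\vartheta_i^-=(1+\eta)\vartheta_i$, such that the following holds for all large $H$. Let $M_i=M=\lceil cH\rceil$ and $f_i(u,w)=\psi_i(e^{u-H},e^{w-H})$. On $(-\infty,1]^2$, both $\partial_uf_i$ and $-\partial_wf_i$ lie in $[0,\Gamma]$. On $[-H,1]^2$, they are at least $\vartheta_i^+$ and $\vartheta_i^-$ respectively.*

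*Proof.* With $p=e^{u-H}$ and $q=e^{w-H}$,
$$\partial_uf_i=\int_{\mathbb R}\frac{p(e^{\tau M}-1)}{\tau D_\tau}\,d\mu_i,\qquad D_\tau=1-p-q+pe^{\tau M}+qe^{-\tau M}\ge\tfrac12 .$$
The integrand is nonnegative. For $\tau\ge H/(2M)$ it is at most $1/\tau\le2c+1=:\Gamma$. For all smaller $\tau$ it is at most $2Me^{1-H/2}\le1$.

If $u\ge-H$ and $\tau\ge3/c$, then $p(e^{\tau M}-1)\ge e^H-1$, so the integrand is at least $(1-e^{-H})/\tau$. The same estimates hold for $-\partial_wf_i$ with $\tau$ replaced by $-\tau$. By monotone convergence, we can choose $c$ so that $\int_{|\tau|\ge3/c}d\mu_i/|\tau|>(1+\eta)\vartheta_i$ for every $i$. □

*Parameters.* Define, in this order,
$$q_0=\frac1{16n^2},\qquad \xi=\frac{\delta q_0}{100n},\qquad B=\Big\lceil2\log\frac1\xi\Big\rceil,\qquad Z=B+3,\qquad Z'=(1+N\vartheta_1)Z,$$
$$\frac1\phi=\Big\lceil\frac{e^{2NZ'}}\eta\Big\rceil,\qquad y_*=\frac{\vartheta_1\phi\xi}{8N},\qquad L=1+\Big\lceil\log_g\frac{NZ'(1+\vartheta_1)}{y_*}\Big\rceil,\qquad m=2+2n(L+1),$$
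$$Z_1=\log m+B+2\Gamma\log\frac8\phi+1,\qquad e^H=\big\lceil e^{Z_1+2NZ'}\big\rceil,\qquad\epsilon=\frac{(2N\Gamma)^{-L-2}}{10}.$$
The quantities $B$, $L$, $H$, $\log(1/\phi)$ and $\log(1/\epsilon)$ are all $O(\log n)$.

*The game.* Each agent has $m$ base actions. They are $o$, $*$, and $(v,l,\sigma)$ for $1\le v\le n$, $0\le l\le L$ and $\sigma=\pm$. Only $*$ has a bonus, equal to $B$. Let $[e]$ indicate that all opponents play $e$. Put $\phi_1=\phi$, and $\phi_i=0$ for $i\ge2$. The weights of agent $i$ are as follows.

| Action | $e^Hw^+$ | $e^Hw^-$ |
|---|---|---|
| $o$ and $*$ | $[o]+\phi_i$ | $[o]+\phi_i$ |
| $(v,0,\sigma)$ | $[o]+\phi_i(1+\sigma I_v/(4N))$ | $[o]+\phi_i(1-\sigma I_v/(4N))$ |
| $(v,l+1,\sigma)$ | $[(v,l,\sigma)]+\phi_i$ | $[(v,l,-\sigma)]+\phi_i$ |

The feedback term $I_v$ matters only for agent 1. It is
$$I_v=q_0+\sum_{j\ge2}\Big(\mathbf 1[e^j\in(v,\cdot,-)]-\sum_uC_{vu}\,\mathbf 1[e^j\in(u,\cdot,+)]\Big),\qquad|I_v|\le3N.$$
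We may take $J=4Ne^H/(\phi q_0)$, so the game has polynomial size.

Fix an $\epsilon$-equilibrium. Put
$$X_v=\sum_{j\ge2}\sum_l\pi_j(v,l,+),\qquad Y_v=\sum_{j\ge2}\sum_l\pi_j(v,l,-),\qquad d_v=\mathbb EI_v=q_0+Y_v-(CX)_v.$$

*Step 1: removing the errors.* Let
$$z_i(e)=\log\frac{\pi_i(e)}{\pi_i(o)},\qquad \Pi_i=\prod_{j\ne i}\pi_j(o),\qquad\chi_i(x)=\log(\Pi_ie^x+\phi_i),$$
and let $f_i^0=f_i(\chi_i(0),\chi_i(0))$. By (4) and Lemma A.1, the following hold up to an error of $10\Gamma\epsilon$:
$$z_i(v,0,\sigma)=f_i\Big(\log\big(\Pi_i+\phi_i(1+\tfrac{\sigma d_v}{4N})\big),\ \log\big(\Pi_i+\phi_i(1-\tfrac{\sigma d_v}{4N})\big)\Big)-f_i^0,$$
$$z_i(v,l+1,\sigma)=f_i\Big(\chi_i\big(\textstyle\sum_{j\ne i}z_j(v,l,\sigma)\big),\ \chi_i\big(\sum_{j\ne i}z_j(v,l,-\sigma)\big)\Big)-f_i^0 .$$
Let $\hat z$ solve this recursion exactly, with the same $\Pi_i$ and $d_v$. Since $\chi_i$ is 1-Lipschitz, induction on $l$ gives
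$$|z-\hat z|\le10\Gamma\epsilon\,(2N\Gamma)^{L+1}\le\frac1{2N}.$$
The same induction keeps all arguments of $f_i$ below $1$, because $\Pi_i\exp\sum_{j\ne i}z_j(e)\le1$.

*Step 2: signs.* If $d_v\ge0$, monotonicity gives $\hat z_i(v,l,+)\ge0\ge\hat z_i(v,l,-)$ for all $i$ and $l$. If $d_v\le0$, the reverse holds. Also $\pi_j(o)\le e^{1-B}$, since $|z_j(*)-B|\le2\epsilon$. For large $n$ we have $N(L+1)e^{2-B}\le\xi$. Therefore
$$d_v\ge0\Rightarrow Y_v\le\xi,\qquad d_v\le0\Rightarrow X_v\le\xi.\tag{5}$$

*Step 3: the action $o$ is not too rare.* If $d_v\ge0$, then $X_v\le(CX)_v\le q_0+\xi$. Together with (5), this gives $X_v\le2q_0$ for every $v$. If $d_v\le0$, then $Y_v\le(CX)_v\le6nq_0$. Hence $\sum_v(X_v+Y_v)\le8n^2q_0=\frac12$.

So every agent $j\ge2$ puts mass at least $\frac12$ on $\{o,*\}$. It follows that $\pi_j(o)\ge e^{-B-2}$ and
$$\hat z_j\le Z\qquad(j\ge2).\tag{6}$$
All table entries of agent 1 lie in $[\phi/4,2]$, so (4) and Lemma A.1 give $\pi_1(o)\ge e^{-Z_1}$. Thus $\Pi_1\ge e^{-NZ}$, and $\Pi_i\ge e^{-Z_1-NZ}$ for all $i$. By the choice of $H$ and $\phi$,
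$$\chi_i(x)\ge-H\quad\text{and}\quad\chi_i'(x)\ge\frac1{1+\eta}\qquad\text{for }x\ge-NZ'.\tag{7}$$

*Step 4: amplification forces $|d_v|<\xi$.* Define $y^0=(y_*,0,\dots,0)$ and $y_i^{l+1}=\vartheta_i\sum_{j\ne i}y_j^l$. Then
$$\sum_i(1-\hat\ell_i)y_i^{l+1}=\sum_j(g-\hat\ell_j)y_j^l\ge g\sum_j(1-\hat\ell_j)y^l_j .$$
Let $l_*$ be the first index at which $y_j^l>Z$ for some $j\ge2$. For $l<l_*$, all entries of $y^l$ are at most $Z'$, so $g^ly_*/(1+\vartheta_1)\le NZ'$. Hence $l_*\le L$.

Suppose $d_v\ge\xi$. We claim that $\sigma\hat z_i(v,l,\sigma)\ge y_i^l$ for all $l\le l_*$.

At $l=0$, the two arguments of $f_1$ move from $\chi_1(0)$ in opposite directions, each by at least $\phi\xi/(8N)$. Lemma A.1 gives the claim for agent 1, and it is trivial for the others.

For the inductive step, put $x=\sum_{j\ne i}y_j^l\le NZ'$. Monotonicity, Lemma A.1 and (7) give
$$\hat z_i(v,l+1,+)\ge f_i(\chi_i(x),\chi_i(-x))-f_i^0\ge\vartheta_ix=y_i^{l+1},$$
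and symmetrically $\hat z_i(v,l+1,-)\le-y_i^{l+1}$.

At $l=l_*$, the claim contradicts (6). The case $d_v\le-\xi$ is symmetric.

*Step 5: decoding.* By Step 4, $(CX)_u>q_0-\xi$ for every $u$. If $X_v>\xi$, then (5) gives $d_v>0$ and $Y_v\le\xi$, so $(CX)_v\le q_0+\xi$.

Delete the entries $X_v\le\xi$. This lowers each $(CX)_u$ by at most $3n\xi$, so the remaining mass is at least $q_0/6$. After normalization, (3) holds with error at most $6(3n+2)\xi/q_0\le0.3\,\delta$. The slack allows the decoding to be done in finite precision. □

### A.2 Proof of Proposition 4.6

Assume $\gamma_1>0$. For $y\in\mathbb R^N$, set $D^0=0$ and
$$D_i^{l+1}=\gamma_iy_i+\theta_i\sum_{j\ne i}D_j^l,\qquad(G_Ly)_i=D_i^L+|\theta_i^+-\theta_i^-|\sum_{j\ne i}D_j^L .$$
The matrix $G_L$ is nonnegative. We show that it expands, realize it in a game, and then build gates.

**Lemma A.2.** *For some $L\ge2$, $(G_L^k)_{11}\to\infty$ as $k\to\infty$.*

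*Proof.* Let $S_i=\sum_{j\ne i}\ell_j$ and $y_i=2\bar\theta_iS_i/(1-\gamma_i)$. By (1), $\gamma_iy_i+\theta_iS_i=\kappa_iS_i>\ell_i$. The vectors $D^l$ increase to some $D^\infty\in(0,\infty]^N$.

Let $t=\min_iD_i^\infty/\ell_i$. If $t\le1$, then $D_i^\infty\ge\gamma_iy_i+t\theta_iS_i>t\ell_i$ for every $i$, a contradiction. So $D^{L-1}>\ell$ entrywise for some $L\ge2$. Since $\theta_i+|\theta_i^+-\theta_i^-|=2\bar\theta_i$, we get
$$(G_Ly)_i>\gamma_iy_i+2\bar\theta_iS_i=y_i.$$
The first column of $G_L$ is positive, so it dominates a positive multiple of $y$. The claim follows. □

Fix this $L$. A *register* is a list of states $s(i,\pm)$ for $1\le i\le N$, not necessarily distinct. Its *signal* is the vector
$$y_i=\tfrac12\big(V^i(s(i,+))-V^i(s(i,-))\big).$$
Its *width* is the largest value of $|V^i(s)-V^i(s')|$ over all agents $i$ and all states $s,s'$ in the list.

**Lemma A.3.** *For all $E,\eta>0$ there are constants $E',\epsilon>0$ and a fixed gadget that attaches a new register to a given one, with the following property. In any $\epsilon$-equilibrium in which the given register has width at most $E$ and signal $y$, the new register has width at most $E'$ and signal within $\eta$ of $G_Ly$.*

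*Proof.* For each $\zeta\in\{\pm\}^N$ create a state $s_\zeta$. Every agent has actions $(l,\sigma)$ with level $0\le l\le L$ and sign $\sigma=\pm$. Rewards and transitions are as follows, with all other rewards zero.

- For $l\ge1$, action $(l,\sigma)$ pays $M$ if all opponents play $(l-1,\sigma)$, and $-M$ if all play $(l-1,-\sigma)$.
- Both actions of level $0$ pay $M$ if all opponents play $(0,+)$, and $-M$ if all play $(0,-)$.
- Agent $i$ receives an extra bonus $B$ for action $(L,\zeta_i)$.
- If some agent $i$ plays $(l,\sigma)$ and all the others play level $l-1$, the next state is $s(i,\sigma)$. Otherwise it is $s^0=s(1,+)$.

Work at $s_\zeta$ with $\epsilon\le1$. Let $z_i(l,\sigma)$ be $U^i(l,\sigma)-U^i(0,+)$ with the bonus subtracted.

*A bound independent of $B$ and $M$.* All continuation values of agent $i$ lie within $E$ of $\gamma_iV^i(s^0)$. In particular $|z_i(0,\sigma)|\le2E+2$. For $l\ge1$, the reward lottery of $(l,\sigma)$ without its bonus equals that of $(0,+)$ after each opponent's probabilities are permuted among levels $0$ and $l-1$. Lemma 4.4 therefore gives
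$$|z_i(l,\sigma)|\le2E+2+4N\theta_i\max_{j,\ l'<l,\ \sigma'}|z_j(l',\sigma')|.$$
So $|z|\le E_1$ for a constant $E_1$ independent of $B$ and $M$. Every action has probability at least $p_0=e^{-B-2E_1}/(2L+2)$. Moreover, $\pi_i(L,\zeta_i)\to1$ uniformly as $B\to\infty$.

*The limit of large $M$.* Fix an action of agent $i$ and take $M\ge2E$. The opponents' profiles paying $M$ and $-M$ lead to the same next state $s'$. Let $p^\pm$ be their probabilities. For $0<\tau<\infty$, and omitting the bonus,
$$0\le K_\tau-M-\gamma_iV^i(s')-\tau^{-1}\log p^+\le\tau^{-1}\log\big(1+p_0^{-N}e^{-\tau(M-2E)}\big).$$
A symmetric bound holds for $\tau<0$, and there is no error at $\tau=\pm\infty$. Since $\theta_i<\infty$, dominated convergence gives
$$F^i=\text{bonus}+c_iM+\gamma_iV^i(s')+\theta_i^+\log p^+-\theta_i^-\log p^-+o(1)\tag{8}$$
uniformly as $M\to\infty$ with $B$ fixed. Here $c_i$ depends only on $\mu_i$.

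*The output.* Below, $\approx$ hides errors that become arbitrarily small when $B$ is taken large, then $M$ large and $\epsilon$ small. By (8), $z\approx\hat z$, where $\hat z_i(0,\sigma)=0$ and
$$\hat z_i(l+1,\sigma)=\gamma_i\big(V^i(s(i,\sigma))-V^i(s^0)\big)+\sum_{j\ne i}\big(\theta_i^+\hat z_j(l,\sigma)-\theta_i^-\hat z_j(l,-\sigma)\big).$$
The array $\hat z$ is bounded in terms of $E$ and does not depend on $\zeta$. It satisfies $\frac12(\hat z_i(l,+)-\hat z_i(l,-))=D_i^l$.

Now $\log\pi_j(0,\pm)\approx-B-\hat z_j(L,\zeta_j)$ and $V^i(s_\zeta)\approx U^i(0,+)+B+\hat z_i(L,\zeta_i)$. Substituting (8) for $U^i(0,+)$ gives
$$V^i(s_\zeta)\approx c_i'+\hat z_i(L,\zeta_i)-(\theta_i^+-\theta_i^-)\sum_{j\ne i}\hat z_j(L,\zeta_j),$$
where $c_i'$ does not depend on $\zeta$. This bounds the width.

For agent $i$, choose $\zeta_i=+$. For $j\ne i$, choose $\zeta_j=-$ if $\theta_i^+\ge\theta_i^-$, and $\zeta_j=+$ otherwise. Take $s_\zeta$ and $s_{-\zeta}$ as its two states in the new register. Their half-difference is $\approx(G_Ly)_i$. □

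**Gates.** Take a Pure-Circuit instance. Give each node $v$ a sign $\varsigma_v$ and a threshold $t_v$ according to the gate that produces it:

- $(-,0)$ for the output of NOT;
- $(+,-\frac12)$ for the output of OR;
- $(+,-\frac12)$ and $(+,\frac12)$ for the two outputs of PURIFY.

Create two states $s_v^\pm$. They form a register with $s(1,\pm)=s_v^\pm$, and $s(i,\pm)=s_v^+$ for $i\ge2$. Its signal has the form $(x_v,0,\dots,0)$. Attach $k$ gadgets from Lemma A.3 in sequence, and call the last register the output of $v$.

At $s_v^\sigma$ only agent 1 has a choice, namely $a\in\{\pm1\}$. It receives $a(\sigma+b_v)$, and the others receive $0$. The game then picks an input $u$ of the gate uniformly, and moves to the state $s(1,\varsigma_va)$ of the output register of $u$.

Thus $Q^1(s_v^\sigma,a)$ equals $a(\sigma+\Delta_v)$ plus a term independent of $a$ and $\sigma$. Here $\Delta_v=b_v+\varsigma_v\gamma_1\bar y_v$, and $\bar y_v$ is the average first coordinate of the inputs' output signals. Consequently,
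$$|x_v-h(\Delta_v)|\le\epsilon,\qquad h(\Delta)=\frac12\log\frac{\cosh(\Delta+1)}{\cosh(\Delta-1)}.$$
The function $h$ is odd and increasing, with limits $\pm1$.

An agent $i\ge2$ has the same $Q^i$ at both states, and agent 1's log-odds there differ by at most $8$. By Lemma 4.4, the first register has width at most $4+8\max_i\theta_i$ in *every* $\epsilon$-equilibrium with $\epsilon\le1$. So Lemma A.3 applies along each chain, despite the cycles in the circuit.

With sufficiently accurate gadgets, the output signal of $u$ has first coordinate within $1$ of $Gx_u$, where $G=(G_L^k)_{11}$. Let $b_v$ be an integer nearest to $-\varsigma_v\gamma_1Gt_v$, and let $\bar x_v$ be the average of $x_u$ over the inputs. Then
$$\big|\Delta_v-\varsigma_v\gamma_1G(\bar x_v-t_v)\big|\le2 .$$
By Lemma A.2, we can fix $k$ large and then $\epsilon$ small so that the following holds. Whenever $|\bar x_v-t_v|\ge0.1$, we have $|x_v|\ge0.95$, and $x_v$ has the sign of $\varsigma_v(\bar x_v-t_v)$.

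Decode $x_v\ge0.9$ as $1$, $x_v\le-0.9$ as $0$, and anything else as $\bot$. Every gate is satisfied.

- For NOT, a Boolean input gives $|\bar x_v|\ge0.9$, and the output has the opposite sign.
- For OR, two zero inputs give $\bar x_v\le-0.9$, while an input equal to $1$ gives $\bar x_v\ge-0.1$.
- For PURIFY, the input is at distance at least $\frac12$ from one of the two thresholds. A Boolean input lies beyond both.

The game has constantly many states per node, and $A$, $R$ and $\epsilon$ are constants. Hardness follows from (F3).

**Non-uniqueness.** Take one node that is its own input, with $\varsigma=+$ and a real parameter $b$. Suppose the equilibrium were unique for every $b$. By compactness it would depend continuously on $b$. Its signal $x(b)$ tends to $\pm1$ as $b\to\pm\infty$, and satisfies
$$|h^{-1}(x(b))-b-\gamma_1Gx(b)|\le1 .$$
By the intermediate value theorem there are $b<b'$ with $x(b)=-\frac12$ and $x(b')=\frac12$. But then $b'-b\le2h^{-1}(\frac12)+2-\gamma_1G$, which is negative for large $G$. This contradiction completes the proof. □
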